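# Coverage Among Survivors at Every Prediction Time Forces Risk-Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic conformal methods for event times target coverage on average over the survivors at a prediction time. At a single time, this does not ensure coverage within risk groups. We ask what follows when coverage is exact at every time and every level, for a forecast that is updated by conditioning on survival. If the forecast hazards are proportional on a time window, however short, then coverage is exact given the predicted risk. No model is assumed for the true event times. This holds for one-sided bounds and, when risk scores are bounded above and below, for two-sided intervals with unequal tails. Equal tails are the only exceptional split. For Cox forecasts evaluated at all later times, the implication then holds when the largest predicted hazard ratio is below $4/3$, and can fail at $4/3$. For one-sided bounds, a coverage gap $\varepsilon$ among survivors leaves a gap of at most $\varepsilon^{1-o(1)}$ under exponential tilts of the risk score. Against Lipschitz weights the sharp order is $\log\log(1/\varepsilon)/\log(1/\varepsilon)$.

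## 1 Introduction

A survival forecast issued at a clinic visit stays in use until new measurements arrive. In the meantime the only news is that the patient is still event-free, and the natural update is to condition the forecast on that fact. Prediction intervals can then be read off at any time $\tau$ after the visit.

Wang et al. (2026) introduced History-Aware Prediction Sets (HAPS), which calibrate such intervals to have *survivor-conditional coverage*, that is, coverage on average over individuals with $T>\tau$. The calibration is repeated for each $\tau$. This raises a question about the criterion itself: **which forecasts need no correction at any prediction time?**

A forecast that is correct given its own risk score needs none. One might expect many other examples, because each constraint is an average in which overcoverage of one risk group can offset undercoverage of another. However, risk groups leave the population at different speeds, so an offset that works at one time need not work at the next.

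We show that, for forecasts with locally proportional hazards, no offset works at all times. Coverage among survivors is then equivalent to coverage given the risk score (Theorem 3.1). The exception is the equal-tailed class used in the experiments of Wang et al. (2026). There, two risk groups can offset each other forever if their predicted hazard ratio is $4/3$, and no collection of groups within a smaller range can do so (Theorem 3.2).

We then give a sharp approximate version for one-sided bounds, together with its form under right censoring. Finally, we show that calibrating the lower bounds of a Cox forecast once, at the visit, suffices for all later times only if they already have risk-conditional coverage.

### 1.1 Related work

**Conformal prediction for event times.** Candès et al. (2023) constructed lower prediction bounds from baseline covariates. Wang et al. (2026) and Carvisiglia et al. (2026) use covariate histories and prove asymptotic coverage at a fixed landmark time. Informative distribution-free conditional coverage is impossible in general (Vovk, 2012; Barber et al., 2021), which motivates guarantees against classes of weights (Gibbs et al., 2025). We study what the constraints at different landmarks imply jointly.

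**Calibration of forecasts.** Exact one-sided coverage at one time and all levels is probabilistic calibration, called D-calibration in survival analysis (Haider et al., 2020). It does not imply calibration given the forecast, known as auto-calibration, even together with marginal calibration (Gneiting et al., 2007; Gneiting and Resin, 2023). Resin et al. (2026) give a recent account of these hierarchies. Qi et al. (2024) recalibrate survival curves marginally, and Jain et al. (2026) do so given a Cox risk score.

The closest work is by Allen et al. (2025), who study the probability integral transform of the excess over a threshold. They show that auto-calibration makes it uniform at every threshold. They also show that their unconditional notion of tail calibration, defined as the threshold tends to the upper endpoint, does not imply its conditional counterpart. Our one-sided results are converses to their first statement. We know of no earlier converse, and of no earlier result on the role of the tail split.

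**Radon transforms.** Coverage constraints turn out to be constraints on the masses of half-planes. Lemma A.1 is a version of the local support theorem and uses the classical moment argument (see Strichartz, 1982). One step for unequal tails is a special case of the vanishing theorem of Boman (1992), which we prove directly. Logarithmic stability is familiar for restricted Radon data (Caro et al., 2014). Two-sided intervals constrain only differences between half-planes, so support theorems do not apply to them directly.

## 2 Problem setup and assumptions

Let $T<\infty$ be the event time and $\bar Z_{t_0}$ the covariate history at a fixed time $t_0$. Unless stated otherwise, probabilities are conditional on $T>t_0$ and on the training data. A prediction model maps $\bar Z_{t_0}$ to a cumulative hazard $H$, which is a continuous increasing bijection from $[t_0,\infty)$ to $[0,\infty)$.

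Fix a window $[t_0,t_1)$ with $t_0<t_1\le\infty$, on which $\mathbb P(T>\tau)>0$. For a survivor at a time $\tau$ in the window, the forecast survival curve is $\exp\{H(\tau)-H(t)\}$. Denote its $\beta$-quantile by $q_\tau(\beta)$, with $q_\tau(0)=\tau$ and $q_\tau(1)=\infty$.

**Prediction sets and coverage criteria.** For a tail split $\gamma\in[0,1]$, let
$$
\mathcal C^\gamma_{\tau,\alpha}=\big(q_\tau(\gamma\alpha),\ q_\tau(1-(1-\gamma)\alpha)\big].
$$
The choices $\gamma=1$, $0$ and $1/2$ give lower bounds, upper bounds and equal-tailed intervals. We call these sets *landmark valid* if
$$
\mathbb P(T\in\mathcal C^\gamma_{\tau,\alpha}\mid T>\tau)=1-\alpha
\qquad\text{for all }\tau\in[t_0,t_1),\ \alpha\in(0,1). \tag{1}
$$

**Remark 2.1.** Condition (1) says that the population version of HAPS, applied to this candidate class, always selects the nominal quantile levels.

Our assumptions restrict only the forecast.

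**Assumption 2.2 (Locally proportional forecast hazards).** For $\tau\in[t_0,t_1)$ we have $H(\tau)=r\Lambda(\tau)$, where $r=r(\bar Z_{t_0})>0$ and $\Lambda$ is nonrandom.

We call $r$ the risk score. A Cox forecast satisfies the assumption with $t_1=\infty$, whatever function of the history serves as its score. The assumption also holds for every forecast whose hazard is constant on the first bin of a common time grid, such as a piecewise exponential neural network. In that case $r$ is the currently predicted hazard, and no proportionality is required after the first bin.

**Assumption 2.3 (Bounded risk score).** There are $0<a\le b<\infty$ with $r\in[a,b]$ almost surely.

We call the sets *risk-conditionally valid* if, for the same $\tau$ and $\alpha$ as in (1),
$$
\mathbb P(T\in\mathcal C^\gamma_{\tau,\alpha}\mid r,\ T>\tau)=1-\alpha\quad\text{almost surely}. \tag{2}
$$

## 3 Risk-conditional coverage

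We first rewrite (1) in terms of the residual $Y=H(T)$ of Cox and Snell (1968). Put $v=\Lambda(\tau)$, $v_1=\Lambda(t_1-)$ and
$$
A(v,u)=\mathbb P(Y>u+vr),\qquad g(v,p)=A(v,-\log p)-pA(v,0),
$$
with $g(v,0)=g(v,1)=0$. Survival to $\tau$ is the event $Y>vr$, and $T>q_\tau(1-p)$ is the event $Y>vr-\log p$. Hence (1) is equivalent to
$$
g(v,1-\gamma\alpha)=g\big(v,(1-\gamma)\alpha\big),\qquad v\in[0,v_1),\ \alpha\in(0,1). \tag{3}
$$

### 3.1 One-sided bounds and unequal tails

**Theorem 3.1.** *Suppose Assumption 2.2 holds. Suppose also that either $\gamma\in\{0,1\}$, or $\gamma\ne1/2$ and Assumption 2.3 holds. The following are equivalent:*

1. *the sets are landmark valid;*
2. *the sets are risk-conditionally valid;*
3. *$Y$ is standard exponential and independent of $r$.*

*If $\gamma=1$, $t_1=\infty$ and Assumption 2.3 holds, it suffices to require (1) for $\alpha<\alpha_0$, for any $\alpha_0>0$.*

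The equivalence holds for arbitrarily short windows, and for one-sided bounds it needs no condition on the distribution of $r$. For a Cox forecast, statement 3 says that the forecast is the true law of $T$ given $r$. The proof is in Appendix A.

### 3.2 Equal tails

For $\gamma=1/2$, put $p=1-\alpha/2$ and
$$
P_n(p)=p^n-(1-p)^n-(2p-1).
$$
If $\mathbb P(Y>y\mid r)=\sum_n c_n(r)e^{-ny}$ is a finite sum with bounded coefficients, then
$$
g(v,p)-g(v,1-p)=\sum_n\mathbb E\{c_n(r)e^{-nvr}\}\,P_n(p). \tag{4}
$$
Since $P_1=P_2=0$, the first two terms are invisible even within a risk group. Higher terms can cancel across groups that share the same value of $nr$, provided the corresponding $P_n$ are linearly dependent. The first such relation is $P_4=2P_3$. The next theorem shows that this relation sets the threshold among all distributions.

**Theorem 3.2.** *Let $\gamma=1/2$, and suppose Assumptions 2.2 and 2.3 hold with $t_1=\infty$.*

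*(i) If $b/a<4/3$, landmark validity and risk-conditional validity are equivalent. They hold if and only if, for some measurable $c$ with values in $[-1,1]$,*
$$
\mathbb P(Y>y\mid r)=\{1-c(r)\}e^{-y}+c(r)e^{-2y},\qquad y\ge0. \tag{5}
$$

*(ii) If $b/a\ge4/3$, there is a law of $(r,T)$ under which the sets are landmark valid but not risk-conditionally valid.*

*(iii) If $b/a\ge2$, then for each fixed $\alpha$ this law can be chosen so that one risk group has coverage arbitrarily close to zero at $t_0$.*

Part (i) is proved in Appendix B. Parts (ii) and (iii) follow from the examples in Section 5.

## 4 Extensions

**Approximate validity.** Take $\gamma=1$. Define the *landmark gap* as the supremum, over $\tau$ and $\alpha$, of the absolute difference between the two sides of (1). The conditional coverage error at $t_0$ is
$$
e_\alpha(r)=\mathbb P(T\in\mathcal C^1_{t_0,\alpha}\mid r)-(1-\alpha).
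$$
If the population is reweighted by $w(r)\ge0$, its coverage error becomes $\mathbb E\{w(r)e_\alpha(r)\}/\mathbb E w(r)$. Let $\mathcal W$ be the class of 1-Lipschitz functions from $[0,b]$ to $[-1,1]$.

**Theorem 4.1.** *Suppose Assumption 2.2 holds, $r\le b$, and the landmark gap is at most $\varepsilon$. Let $L=\log(1/\varepsilon)$ and $\lambda\in\mathbb R$. For sufficiently small $\varepsilon$ and all $\alpha$,*
$$
|\mathbb E\{e^{\lambda r}e_\alpha(r)\}|\le\varepsilon^{\,1-\kappa\log\log L/\log L},
\qquad
\sup_{w\in\mathcal W}|\mathbb E\{w(r)e_\alpha(r)\}|\le\kappa\,\frac{\log L}{L}.
$$
*If $v_1<\infty$, there is a law satisfying these conditions for which the supremum is at least $\kappa^{-1}\alpha(1-\alpha)\log L/L$. The constant $\kappa$ and the threshold for $\varepsilon$ depend only on $b$, $v_1$ and $\lambda$.*

Thus coverage transfers to exponential tilts at almost the same rate, while conditional errors that oscillate quickly in $r$ can remain well hidden.

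**Under right censoring.** The landmark gap can be bounded using the HAPS estimating function. Let $C$ be the censoring time, $X=\min(T,C)$ and $\Delta=\mathbb 1(T<C)$. Under the censoring assumption of Wang et al. (2026), their censoring survival function $G$ satisfies $\mathbb E(\Delta\mid T,\bar Z_T)=G(T\mid\bar Z_T)$. Let $\hat G$ be fitted on the training data. For $n$ independent calibration observations from the full population, define
$$
\hat\varepsilon=\sup_{\tau,\alpha}\left|\frac1n\sum_{i=1}^n\frac{\Delta_i\mathbb 1(X_i>\tau)}{\hat G(X_i\mid\bar Z_{X_i,i})}\big\{\mathbb 1(X_i\in\mathcal C^1_{\tau,\alpha,i})-(1-\alpha)\big\}\right|.
$$

**Corollary 4.2.** *Suppose Assumption 2.2 and this censoring assumption hold, and that $G,\hat G\ge\eta>0$ at $(X,\bar Z_X)$. Let $s>0$ be the unconditional probability that $T\ge t_1$. With probability at least $1-\delta$, the landmark gap is at most*
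$$
s^{-1}\Big\{\hat\varepsilon+\eta^{-2}\|\hat G-G\|_2+\kappa\eta^{-1}\sqrt{\log(e/\delta)/n}\Big\},
$$
*where $\kappa$ is universal and the norm is taken over $(X,\bar Z_X)$. This quantity can therefore serve as $\varepsilon$ in Theorem 4.1.*

**Calibrating only once.** One might calibrate a Cox forecast at $t_0$ and afterwards only condition on survival. The calibrated forecast generally has nonproportional hazards, so we need a wider class.

**Theorem 4.3.** *Let $t_1=\infty$ and $H(t)=\Psi\{r\Lambda(t)\}$, where $\Psi$ and $\Lambda$ are nonrandom continuous increasing bijections onto $[0,\infty)$, defined on $[0,\infty)$ and $[t_0,\infty)$ respectively. Suppose $\mathbb E(r^c+r^{-c})<\infty$ for some $c>0$. For $\gamma\in\{0,1\}$, the three statements of Theorem 3.1 are equivalent.*

This covers proportional odds and accelerated failure time forecasts. It also covers a Cox forecast whose lower bounds are calibrated at all levels at $t_0$. In that case $\Psi(y)=-\log\mathbb P\{r\Lambda(T)>y\}$, which we assume is continuous and strictly increasing. One calibration therefore suffices for all later times if and only if the calibrated bounds already have exact coverage given $r$.

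The proofs for this section are in Appendix C.

## 5 Examples

**Two groups with hazard ratio 4/3.** Let $r$ equal $3$ or $4$ with equal probability, and let
$$
\mathbb P(Y>y\mid r=3)=e^{-4y},\qquad \mathbb P(Y>y\mid r=4)=3e^{-2y}-2e^{-3y}.
$$
The event time is the minimum of four draws from the forecast in the first group, and the median of three draws in the second. The right side of (4) is $\tfrac12e^{-12v}(P_4-2P_3)=0$. Every equal-tailed interval thus has exact coverage among survivors at every time. Yet the 90% interval at $t_0$ covers **81.45%** of the first group and **98.55%** of the second. Only the ratio of the scores matters, so this proves Theorem 3.2(ii).

**A group that is almost never covered.** Write $p^k(p-1)^k=\sum_{j=k}^{2k}d_jp^j$. This polynomial is symmetric about $1/2$ and vanishes at $1$, so $\sum_jd_jP_j=0$. Put $c_{2k}=1$ and $c_j=\operatorname{sign}(d_j)/j$ for $j<2k$. Give group $j$ the score $1/j$, probability proportional to $d_j/c_j>0$, and residual survival function $(1-c_j)e^{-y}+c_je^{-jy}$.

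These are valid survival functions, and (4) is proportional to $e^{-v}\sum_jd_jP_j=0$. Group $2k$ has coverage at most $(1-\alpha/2)^{2k}$ at $t_0$. Rescaling the scores and letting $k$ grow proves Theorem 3.2(iii).

**Some structure on the forecast is necessary.** Let $t_0=0$. Take three groups with probabilities $1/4,1/2,1/4$ and forecast survival curves
$$
S_1(t)=e^{-t},\qquad S_2=\{(S_1^2+S_3^2)/2\}^{1/2},\qquad S_3(t)=e^{-2t}.
$$
Let the true curves be $S_1^2$, $2S_2-S_2^2$ and $S_3^2$. Then $\mathbb P\{T>q_\tau(1-p)\}=pS_2(\tau)$ for all $\tau$ and $p$. The sets are landmark valid for every $\gamma$, although the forecast is wrong in each group.

## 6 Discussion

Survivor-conditional coverage is an average at each prediction time, but across times it can amount to conditional coverage. For the forecast classes above, recalibration at later landmarks is therefore needed for exact coverage whenever the forecast is wrong given its risk score. The results also favor reporting the two tail errors separately, since their sum can conceal large subgroup errors at all times and levels.

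**Limitations.** Our conclusions condition on the risk score and not on the full history. They concern exact or nearly exact coverage over a continuum of levels, so conservative coverage does not suffice. They do not give conditional coverage to intervals that are recalibrated separately at each $\tau$, because those need not arise from conditioning a single forecast. We have not determined the equal-tailed threshold on a finite window, or a stability rate for two-sided intervals.

## Appendix A. Proof of Theorem 3.1

Throughout the appendices, the constant $\kappa$ may change from line to line. We write $m=1/r$ and $W=Y/r$, so that $A(v,u)=\mathbb P(W-um>v)$. Under Assumption 2.3, $m$ lies in $M=[1/b,1/a]$.

The proof uses two lemmas. The first recovers a measure from half-planes, and the second reduces unequal tails to one-sided bounds.

**Lemma A.1.** *Let $\mu$ be a finite signed measure on $(0,\infty)^2$ with $\int e^{c\min(x,y)}d|\mu|<\infty$ for some $c>0$. If $\mu\{y>u+vx\}=0$ for all $u\ge0$ and $v\in(0,v_1)$, then $\mu=0$.*

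*Proof.* For $f\in C_c^\infty(0,\infty)$ we have $\int f(y-vx)\,d\mu=0$. On $E_v=\{y>vx\}$, the inequality $x\le\max(1,1/v)\min(x,y)$ shows that $x$ has an exponential moment under $|\mu|$. We may therefore differentiate $k$ times in $v$, obtaining
$$
\int x^kf^{(k)}(y-vx)\,d\mu=0.
$$
So the image of $x^k\mathbb 1_{E_v}\mu$ under $y-vx$ has zero $k$th derivative on $(0,\infty)$. It has a polynomial density and finite total variation, and hence is zero.

For each Borel set $B\subset(0,\infty)$, the $x$-marginal of $\mathbb 1(y-vx\in B)\mu$ now has all moments zero. It also has an exponential moment, so it vanishes. Thus $\mu=0$ on $E_v$. Let $v\downarrow0$. ∎

**Lemma A.2.** *Under Assumption 2.3, if (3) holds with $\gamma\in(0,1)\setminus\{1/2\}$, then $g=0$ on $[0,v_1)\times[0,1]$.*

*Proof.* Let $\chi$ be a smooth probability density supported in $(0,\delta)$, where $\delta<v_1$. Let $A_\chi(v,u)=\int\chi(x)A(v+x,u)\,dx$, and define $g_\chi$ likewise. Then $g_\chi$ satisfies (3) for $v\in I=(0,v_1-\delta)$. On $\mathbb R^2$ put
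$$
R(v,u)=\partial_u(\partial_u+1)A_\chi(v,u)=\mathbb E f(v+mu),
\qquad f(x)=m^2\chi'(W-x)-m\chi(W-x).
$$
The random function $f$ is uniformly bounded, and $R=p^2\partial_p^2g_\chi$ at $p=e^{-u}$. Let $u_*=-\log(1-\gamma)$.

(1) *$R$ is real analytic on $I\times(0,u_*)$.* We use three facts about the analytic wave front set (Hörmander, 1990, Sections 8.4–8.5):

- If the Fourier transform of a tempered distribution is supported in a closed cone, all its wave front directions lie in that cone.
- The set transforms as a set of covectors under analytic diffeomorphisms, and is unchanged by nonvanishing analytic factors.
- A distribution is real analytic wherever the set is empty.

The Fourier transform of $R$ is supported in $\{\xi_u=m\xi_v\text{ for some }m\in M\}$. Every wave front direction therefore has $\xi_u\xi_v>0$. Differentiating (3) twice in $\alpha$ gives
$$
R(v,u)=\omega(u)R(v,\phi(u))\qquad\text{on }I\times(0,u_*). \tag{6}
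$$
Here $\omega$ is positive and analytic, and $e^{-\phi(u)}=(1-\gamma)(1-e^{-u})/\gamma$. The map $\phi$ is an analytic diffeomorphism onto $(u_*,\infty)$ with $\phi'<0$. By (6), every wave front direction over $I\times(0,u_*)$ also has $\xi_u\xi_v<0$. There are consequently no such directions.

(2) *$R$ vanishes near $I\times\{u_*\}$.* The two arguments in (3) meet at $p=1-\gamma$ when $\alpha=1$. Differentiating $k\ge1$ times there gives
$$
\{\gamma^k-(\gamma-1)^k\}\,\partial_p^kg_\chi(v,1-\gamma)=0.
$$
The first factor is nonzero because $\gamma\neq1/2$. Hence $R$ and all its $u$-derivatives vanish on $I\times\{u_*\}$.

Suppose $[v-\rho,v+\rho]\subset I$. Let $S_N$ be a sum of $N$ independent uniform variables on $[-\rho/N,\rho/N]$, and put $R_N(u)=\mathbb E R(v+S_N,u)$. The derivative of each uniform density is a measure of total variation $N/\rho$. Therefore $|R_N^{(N)}|\le\kappa\{N/(a\rho)\}^N$, and Taylor's theorem gives
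$$
|R_N(u_*+h)|\le\kappa\{e|h|/(a\rho)\}^N.
$$
Since $S_N\to0$ in probability, $R(v,u_*+h)=0$ for $|h|<a\rho/e$.

By steps (1) and (2), $R=0$ on $I\times(0,u_*)$. By (6), $R=0$ on $I\times(0,\infty)$. Thus $g_\chi(v,\cdot)$ is affine with limit zero at both endpoints, so it is zero. Let $\delta\downarrow0$ and use right continuity of $A$ in $v$. ∎

*Proof of Theorem 3.1.* Statement 3 implies statement 2 by lack of memory, and statement 2 implies statement 1 by averaging.

Assume statement 1. Then $g=0$, directly from (3) if $\gamma\in\{0,1\}$ and by Lemma A.2 otherwise. In particular, $Y$ is standard exponential. For $h>0$, define a signed measure on $(0,\infty)^2$ by
$$
\mu_h(B)=\mathbb P\{(r,Y-h)\in B\}-e^{-h}\mathbb P\{(r,Y)\in B\}.
$$
For $u,v\ge0$ it satisfies
$$
\mu_h\{y>u+vr\}=g(v,e^{-u-h})-e^{-h}g(v,e^{-u}). \tag{7}
$$
Lemma A.1 gives $\mu_h=0$. Taking the $r$-marginal gives $\mathbb P(Y>h\mid r)=e^{-h}$, which is statement 3.

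For the last claim, we have $g(v,e^{-u})=0$ for all $v\ge0$ and all $u$ below some $u_0>0$. For $h<u_0$, apply Lemma A.1 to the image of $\mu_h$ under $(r,y)\mapsto(1/r,y/r)$. This map exchanges the roles of $u$ and $v$, and its first coordinate is bounded. Again $\mu_h=0$, so $\mathbb P(Y>y+h\mid r)=e^{-h}\mathbb P(Y>y\mid r)$ for every $y\ge0$. Iterating gives statement 3. ∎

## Appendix B. Proof of Theorem 3.2(i)

The constant $4/3$ enters only through the first lemma.

**Lemma B.1.** *Let $N$ be a finite set of integers, all at least $3$, with $\max N/\min N<4/3$. Then the polynomials $P_n$, $n\in N$, are linearly independent.*

*Proof.* Suppose $\sum c_nP_n=0$, and that $\psi(p)=\sum c_np^n$ is nonzero, with lowest power $k\ge3$ and degree $d$. Then $\psi(p)-\psi(1-p)$ is affine, so $\psi''(p)=\psi''(1-p)$. Hence $\psi''$ vanishes to order $k-2$ at both $0$ and $1$. This gives $d-2\ge2(k-2)$, so $d/k\ge2-2/k\ge4/3$, a contradiction. ∎

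For the next two lemmas, assume landmark validity in the setting of Theorem 3.2. For $\operatorname{Re}u>0$, let $u'=-\log(1-e^{-u})$, using the principal branch. Equation (3) becomes
$$
A(v,u)-A(v,u')=(2e^{-u}-1)A(v,0),\qquad v\ge0,\ u>0. \tag{8}
$$
At $v=0$ this gives $\mathbb P(Y>u)\le2e^{-u}$. Thus
$$
K(s,w)=\mathbb E\,e^{-sW+wm}
$$
is holomorphic on $\{\operatorname{Re}s>-a\}\times\mathbb C$. Define
$$
\begin{aligned}
F(s,u)&=K(s,su)-K(s,su')-(2e^{-u}-1)K(s,0),\\
D(s,w)&=K(s,w+2\pi is)-K(s,w).
\end{aligned} \tag{9}
$$
Let $\sigma(w)=\max_{m\in M}\operatorname{Re}(wm)$.

**Lemma B.2.** *For $u\in(1,2)$, the function $F(\cdot,u)$ extends to an entire function. The function $D$ extends to an entire function on $\mathbb C^2$, and for all $d\in(0,1]$,*
$$
\log|D(s,w)|\le\sigma(w)+\tfrac12d|w|+\kappa(1+|s|)\log(e/d). \tag{10}
$$

*Proof.* (1) *Extension of $F$.* Let $\Omega=\{1<\operatorname{Re}u<2,\ |\operatorname{Im}u|<8\}$. Choose $\rho$ so that $|um|,|u'm|\le\rho-1$ on $\Omega\times M$. The function
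$$
\Theta(z,u)=\int_0^\infty e^{sz}F(s,u)\,ds
$$
is bounded and holomorphic on $\{\operatorname{Re}z<-2\rho\}\times\Omega$.

For real $u\in(1,2)$, $F(\cdot,u)$ is the Laplace transform of
$$
\nu_u=\operatorname{law}(W-um)-\operatorname{law}(W-u'm)-(2e^{-u}-1)\operatorname{law}(W).
$$
By (8), $\nu_u$ is supported in $[1-\rho,0]$. So $\Theta(z,u)=\int(t-z)^{-1}\nu_u(dt)$ extends holomorphically to $|z|>\rho$, including $\infty$, with modulus at most $3$.

Put $x=1+4\rho/z$. The half-plane $\operatorname{Re}z<-2\rho$ becomes the disc $|x|<1$, and $|x|<3$ implies $|z|>\rho$. The Taylor coefficients $\theta_j(u)$ of $\Theta$ in $x$ therefore satisfy $|\theta_j|\le\kappa$ on $\Omega$ and $|\theta_j|\le\kappa3^{-j}$ on $(1,2)$. By the two-constants theorem, $|\theta_j|\le\kappa3^{-cj}$ on each compact subset of $\Omega$, where $c>0$ depends only on that subset.

The series thus converges uniformly near $x=1$, which is $z=\infty$. Since $\Theta\to0$ as $z\to-\infty$, we can write $\Theta=\sum_kf_k(u)(-z)^{-k-1}$, with $|f_k(u)|\le\kappa^{k+1}$ on the compact subset. Uniqueness of Laplace transforms gives $F(s,u)=\sum_kf_k(u)s^k/k!$.

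(2) *Extension of $D$.* Both $u'$ and $e^{-u}$ have period $2\pi i$. Hence
$$
D(s,su)=F(s,u+2\pi i)-F(s,u).
$$
Expand $D=\sum_kD_k$ near the origin in homogeneous polynomials. By step (1), $|D_k(1,u)|\le\kappa^{k+1}/k!$ for $|u-3/2|\le1/4$. Cauchy's estimates for the coefficients of this polynomial give $|D_k(s,w)|\le\kappa^{k+1}(|s|+|w|)^k/k!$. So $D$ is entire, with $\log|D|\le\kappa(1+|s|+|w|)$.

(3) *The bound.* For $\operatorname{Re}s\ge0$, the definition of $D$ gives
$$
\log|D(s,w)|-\sigma(w)\le\kappa(1+|s|).
$$
Fix $w$ and $\ell\ge1+|w|$. By step (2), the same inequality holds on the whole boundary of the half-disc $\{\operatorname{Re}s<0,\ |s|<\ell\}$. On that half-disc, write $-s=|s|e^{i\vartheta}$ and consider the harmonic function
$$
V(s)=\operatorname{Re}\big[-s\{1-\log(-s/\ell)\}\big]
=|s|\big\{\cos\vartheta+\vartheta\sin\vartheta+\cos\vartheta\log(\ell/|s|)\big\}.
$$
It satisfies $|s|\le V(s)\le|s|\{2+\log(\ell/|s|)\}$. The maximum principle gives $\log|D|\le\sigma(w)+\kappa(1+V)$. Take $\ell=1+|s|+|w|$ and use $\log t\le ct+\log(1/c)$ with $c=d/(2\kappa)$. This proves (10). ∎

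**Lemma B.3.** *If $b/a<4/3$, there is $t_*<\infty$ such that, given $m$, the law of $W$ has density $c_1(m)e^{-t/m}+c_2(m)e^{-2t/m}$ on $(t_*,\infty)$, with $c_1,c_2$ bounded and measurable.*

*Proof.* (1) *Continuation of $K$ to nonreal $s$.* Consider the Borel transform
$$
\mathcal B(s,\zeta)=\sum_k\partial_w^kD(s,0)\,\zeta^{-k-1}.
$$
By (10), the integrals $\int D(s,w)e^{-w\zeta}dw$ along rays from the origin continue it holomorphically to $\mathbb C\times(\mathbb C\setminus M)$. When $\zeta$ is at distance $d\le1$ from $M$, choose the ray on which $\operatorname{Re}(w\zeta)-\sigma(w)=d|w|$. This gives $\log|\mathcal B|\le\kappa(1+|s|)\log(e/d)$.

For $\operatorname{Re}s>0$ we have $\mathcal B(s,\zeta)=\mathbb E\{e^{-sW}(e^{2\pi ism}-1)/(\zeta-m)\}$. If $s$ is also nonreal, Cauchy's formula yields
$$
K(s,w)=\frac1{2\pi i}\oint\frac{e^{w\zeta}\,\mathcal B(s,\zeta)}{e^{2\pi is\zeta}-1}\,d\zeta, \tag{11}
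$$
where the contour surrounds $M$ and no point of $\mathbb Z/s$. The right side continues $K$ to all nonreal $s$.

Take the contour at distance $\min\{1,|\operatorname{Im}s|/(2b|s|)\}$ from $M$. On and inside it, $|\operatorname{Im}(s\zeta)|\ge|\operatorname{Im}s|/(2b)$. Therefore
$$
\log|K(s,w)|\le\kappa(1+|s|)\log\frac{e(1+|s|)}{|\operatorname{Im}s|},\qquad|w|\le2. \tag{12}
$$

(2) *Crossing the negative axis.* Fix $s_0<0$ and let $N=\{n\in\mathbb N:n/|s_0|\in M\}$. Choose a contour around $M$ that neither meets nor encloses any point of $\mathbb Z/s_0$ outside $M$. For nonreal $s$ near $s_0$, moving (11) to this contour crosses exactly the poles $\zeta=-n/s$ with $n\in N$. Hence
$$
K(s,w)=K_0(s,w)+\sum_{n\in N}\beta_n(s)e^{-nw/s},
$$
where $K_0$ is holomorphic for $s$ in a full disc about $s_0$ and all $w$.

Substitute this into (9), which persists by analytic continuation. Since $F(\cdot,u)$ is entire, $\sum_n\beta_n(s)P_n(e^{-u})$ extends holomorphically to that disc for each $u\in(1,2)$. The ratio of any two elements of $N$ is at most $b/a<4/3$. By Lemma B.1, we can use finitely many values of $u$ to solve for each $\beta_n$ with $n\ge3$. These functions therefore extend as well.

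The terms with $n=1,2$ are annihilated by $(1+s\partial_w)(2+s\partial_w)$. It follows that
$$
K^\sharp=(1+s\partial_w)(2+s\partial_w)K
$$
is entire in $s$.

(3) *Bounded support.* For $|w|\le1$, Cauchy's estimates show that $K^\sharp$ also satisfies (12). The function $\log|K^\sharp|$ is subharmonic in $s$, and $\log|\operatorname{Im}s|$ is locally integrable. Averaging over unit discs gives $\log|K^\sharp|\le\kappa(1+|s|)$.

On the imaginary axis, $K^\sharp(\cdot,w)$ is $O(1+|s|^2)$ and is the Fourier transform of the distribution
$$
f\mapsto\mathbb E\big[e^{wm}\{(1-m\partial_t)(2-m\partial_t)f\}(W)\big].
$$
By the Paley–Wiener–Schwartz theorem, a distribution whose Fourier transform is polynomially bounded and extends to an entire function of exponential type at most $t_*$ is supported in $[-t_*,t_*]$. Here one $t_*$ serves for all $|w|\le1$.

The functions $e^{wm}$ span a dense subspace of $C(M)$. Using a countable dense family of test functions, we conclude that for almost every $m$ the conditional law of $W$ is annihilated by $(1+m\partial_t)(2+m\partial_t)$ on $(t_*,\infty)$. It therefore has the stated density. The $c_j$ are linear combinations of two conditional tail probabilities with coefficients continuous in $m$, so they are bounded and measurable. ∎

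*Proof of Theorem 3.2(i).* Since $P_1=P_2=0$, (5) implies risk-conditional validity, which implies landmark validity.

Conversely, assume landmark validity. Extend the density in Lemma B.3 to all $t>0$ and subtract it from the conditional law of $W$ given $m$. Call the difference $\nu_m$, and let $\nu$ be the corresponding finite signed measure in $(t,m)$.

The measure $\nu$ vanishes for $t>t_*$. It satisfies the linear equation (8), again because $P_1=P_2=0$. For small $u>0$ we have $u'm>t_*$, so the second term of (8) drops out. Thus, for $f\in C_c^\infty(0,\infty)$,
$$
\int f(t-um)\,d\nu=(2e^{-u}-1)\int f(t)\,d\nu.
$$
Apply $\partial_u^k(\partial_u+1)$ at $u=0$, with $k\ge1$. The right side vanishes. So the distribution $f\mapsto\int m^k(f-mf')\,d\nu$ has zero $k$th derivative on $(0,\infty)$. It vanishes beyond $t_*$, and hence everywhere.

The powers $m^k$, $k\ge1$, span a dense subspace of $C(M)$. Therefore $(1+m\partial_t)\nu_m=0$ on $(0,\infty)$ for almost every $m$. As $\nu_m$ vanishes for large $t$, it is zero.

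This proves the form (5), because the total mass is one. The corresponding density is nonnegative exactly when $|c(r)|\le1$. ∎

## Appendix C. Proofs for the extensions

### C.1 Proof of Theorem 4.1

We first bound the moments $\mathfrak m_k=\mathbb E\{r^ke_\alpha(r)\}$. Clearly $|\mathfrak m_0|\le\varepsilon$ and $|\mathfrak m_k|\le b^k$.

We use V. A. Markov's inequality in the following form. If a polynomial of degree at most $N$ is bounded by $1$ on $[0,\delta]$, then its $k$th coefficient has modulus at most $(4N^2/\delta)^k/(2k)!$.

**Lemma C.1.** *Under the conditions of Theorem 4.1, $|\mathfrak m_k|\le\varepsilon L(\kappa L^3/k^2)^k$ for $1\le k\le L$.*

*Proof.* Let $h=-\log(1-\alpha)$. The $r$-marginal of $\mu_h$ has density $e_\alpha$ with respect to the law of $r$. By (7), $|\mu_h\{y>u+vr\}|\le2\varepsilon$ for $u\ge0$ and $0\le v<v_1$.

Put $\delta=\min(v_1,1/b)/(3L)$. For $c\in[0,\delta]$, define
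$$
\ell_c(r,y)=\int_\varepsilon^L\{\mathbb 1(y>u)-\mathbb 1(y>u+cur)\}\frac{du}{u}.
$$
Then $|\int\ell_c\,d\mu_h|\le4\varepsilon\log(L/\varepsilon)$. Also $0\le\ell_c\le\log(1+cr)\le1$, and $\ell_c=\log(1+cr)$ when $2\varepsilon<y\le L$. The remaining values of $y$ have $|\mu_h|$-mass at most $\kappa\varepsilon$, because $Y$ is within Kolmogorov distance $\varepsilon$ of the standard exponential law. Consequently,
$$
\Big|\sum_{k\ge1}\frac{(-1)^{k+1}\mathfrak m_k}{k}c^k\Big|
=|\mathbb E\{\log(1+cr)e_\alpha(r)\}|\le\kappa\varepsilon L,\qquad c\in[0,\delta].
$$
Since $cb\le1/3$, truncating the series at degree $\lceil L\rceil$ changes it by at most $\varepsilon$. Markov's inequality applied to the truncated series proves the lemma. ∎

*Proof of Theorem 4.1.* (1) *Exponential tilts.* Split $\sum_k\lambda^k\mathfrak m_k/k!$ at $N=\lfloor L/\log L\rfloor$. By Lemma C.1, the terms with $k\le N$ contribute at most $\varepsilon L^2(\kappa L^3/N^3)^N$. The other terms contribute at most $(\kappa/N)^N$. Both quantities are at most $\exp(-L+\kappa L\log\log L/\log L)$.

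(2) *Lipschitz weights.* Take $N=\lfloor L/(4\log L)\rfloor$. By Jackson's theorem, each $w\in\mathcal W$ is uniformly within $\kappa/N$ of a polynomial of degree at most $N$. By Markov's inequality, its coefficients have modulus at most $\kappa^N$. Hence
$$
|\mathbb E\{w(r)e_\alpha(r)\}|\le\kappa/N+\varepsilon L^2(\kappa L^3)^N\le\kappa/N+\varepsilon^{1/4-o(1)}.
$$

(3) *Lower bound.* Let $N=\lceil2L/\log L\rceil$ and $r_j=b\{3+\cos(j\pi/N)\}/4$ for $0\le j\le N$. Give $r_j$ probability $\pi_j=1/N$, halved for $j=0$ and $j=N$. By discrete orthogonality of Chebyshev polynomials, $\sum_j\pi_j(-1)^jQ(r_j)=0$ for every polynomial $Q$ of degree below $N$.

Let $Y$ follow (5) with $c(r_j)=(-1)^j$. Taylor's theorem gives
$$
|g(v,p)|=p(1-p)\Big|\sum_j\pi_j(-1)^je^{-2vr_j}\Big|\le\frac{(2v_1b)^N}{N!}.
$$
Since $A(v,0)\ge e^{-2v_1b}$, the landmark gap is at most $(\kappa/N)^N\le\varepsilon$.

On the other hand, $e_\alpha(r_j)=(-1)^{j+1}\alpha(1-\alpha)$. The nodes with $N/4\le j\le3N/4$ are at distance of order $1/N$ from their neighbors. So some $w\in\mathcal W$ equals $(-1)^{j+1}/(\kappa N)$ at these nodes and zero at the others. This $w$ gives the stated lower bound. ∎

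### C.2 Proof of Corollary 4.2

With $u=-\log(1-\alpha)$, each summand in $\hat\varepsilon$ equals
$$
\frac{\Delta\mathbb 1(X>t_0)}{\hat G(X\mid\bar Z_X)}\{\mathbb 1(Y>u+vr)-e^{-u}\mathbb 1(Y>vr)\}.
$$
The weight lies in $[0,1/\eta]$, and half-planes have VC dimension three. The VC maximal inequality and the bounded differences inequality bound the uniform deviation from the mean by $\kappa\eta^{-1}\sqrt{\log(e/\delta)/n}$, with probability at least $1-\delta$.

Replacing $\hat G$ by $G$ changes each mean by at most $\eta^{-2}\|\hat G-G\|_2$. With $G$, the mean is the coverage error at $(\tau,\alpha)$ times the unconditional probability that $T>\tau$. That probability is at least $s$. ∎

### C.3 Proof of Theorem 4.3

As before, only the implication from statement 1 to statement 3 needs proof. The calculation in (7) now gives $\mu_h\{y>u+\Psi(vr)\}=0$ for all $u,v\ge0$.

Put $x=\log r$ and, for $y>u$, put $z_u(y)=\log\Psi^{-1}(y-u)$. The image of $\mathbb 1(y>u)\mu_h$ under $z_u(y)-x$ has all tails zero. Hence
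$$
\int_{y>u}e^{i\xi x}e^{-i\xi z_u(y)}\,d\mu_h=0,\qquad\xi\in\mathbb R,\ u\ge0. \tag{13}
$$

We show by induction that the $y$-marginal of $x^k\mu_h$ is zero for every $k$. The case $k=0$ is (13) at $\xi=0$. Suppose the claim holds below $k$. In (13) we may then subtract from $e^{i\xi x}$ its Taylor polynomial of degree $k-1$. Divide by $\xi^k$ and let $\xi\to0$. Dominated convergence gives $\int_{y>u}x^k\,d\mu_h=0$ for every $u$, which completes the induction.

The $x$-marginal of $\mu_h$ therefore has all moments zero. By assumption, its total variation measure has an exponential moment in both directions, so it vanishes. Thus $\mathbb P(Y>h\mid r)=e^{-h}$ for every $h>0$. ∎
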